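# Demand Estimation under the Multinomial Logit Model with Shared Arrival Rates and Unknown Market Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation of a multinomial logit demand model, with one preference weight per product, when sales and availability are recorded but no-purchases are not. Abdallah and Vulcano characterized when the likelihood has a unique, globally optimal stationary point, assuming a known market share and a free Poisson arrival rate for each period. We let periods share rates according to any given partition, including a single common rate, and we do not require the market share. The likelihood can then have several isolated maxima.

We show that the profile log-likelihood is supermodular. Consequently, for every data set, the problem without a market share constraint can be solved globally to additive accuracy ε, using a number of real operations polynomial in the size of the design, the number of sales and 1/ε. We also show that every stationary point of the expected log-likelihood is a global maximizer, and we give a necessary and sufficient graph condition for its uniqueness. Under this condition, if sales are close enough to their means, the sample likelihood has exactly one stationary point. That point is the global maximizer, and a closed-form MM algorithm converges to it from every start.

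*Key words:* demand uncensoring; maximum likelihood estimation; MM algorithm; supermodularity; identifiability

## 1. Introduction

A retailer who sees low sales cannot tell directly whether few customers came or many left without buying. A standard way to separate the two explanations combines Poisson arrivals with multinomial logit (MNL) choice.

Abdallah and Vulcano (2016), henceforth AV, analyze this model when every period has its own arrival rate and the market share is known. They draw an arc from product $i$ to product $j$ if $i$ was bought while $j$ was offered. Their Proposition 3 says that this graph is strongly connected if and only if the likelihood has a unique stationary point with the prescribed share, which is then the global maximizer. Their Proposition 5 shows that a minorization-maximization (MM) algorithm converges to it.

Free rates fit the total sales of each period exactly, which leaves a concave problem. They also absorb all information about the market share. When periods with different assortments share a rate, that information is kept but concavity is lost. For a homogeneous rate, AV describe the estimation problem as hard and note that a global optimum is not guaranteed.

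We extend their theory to any given partition of the periods into classes with a common rate. There are two contributions.

The first concerns stationary points. Theorem 1 shows that they are all global maximizers whenever some maximizer of the conditional MNL likelihood also reproduces the period totals. This covers both AV's setting and the expected likelihood for every partition. Uniqueness, with or without a known share, is decided by a gain graph. When the model is identifiable without the share, Theorem 2 carries uniqueness over to all data near their means. Theorem 3 gives a polynomial sample size under quantitative nondegeneracy conditions. These results hold on the whole parameter space, and the MM algorithm for the unconstrained problem converges from every start (Theorem 4).

The second contribution needs no assumption on how the data were generated. Without a share constraint, the likelihood can be maximized globally within a factor $e^{-\varepsilon}$, using a number of real operations polynomial in the size of the design, the number of sales and $1/\varepsilon$ (Theorem 5). This holds even when there are several maxima or the supremum is not attained.

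Throughout, availability is observed and there are no covariates.

## 2. Literature Review

Strong connectivity and the MM iteration for the conditional MNL likelihood go back to Zermelo (1929), Ford (1957) and Hunter (2004). Qu et al. (2023) prove global linear convergence through a connection with matrix scaling. Vulcano et al. (2012) study censored sales with free rates and a known share, and AV reduce that problem to the conditional likelihood. Remenyi and Luo (2020) develop practical extensions. The global guarantees just cited rely on a concave likelihood.

For a constant arrival rate, Talluri and van Ryzin (2004) propose an EM method. Talluri (2009) and Newman et al. (2014) first estimate relative weights from the conditional likelihood and then recover the no-purchase weight from variation across assortments. We use their decomposition. As AV point out, the second step of Newman et al. need not be concave. Subramanian and Harsha (2021) obtain near-global optima for a loss-minimization objective by mixed-integer programming.

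According to AV, Ding and Kleywegt (2015) characterize identifiability through linear inequalities. Our identifiability criterion may overlap with theirs. The new part of Theorem 1 is the description of all stationary points.

Wang et al. (2026) study a different observation model, in which stockout times are hidden. With an unknown Poisson rate they prove identification and strong concavity near the true parameter, and they note that a stationary point need not be a maximizer. Pham and Mai (2026) give an approximation scheme for nested logit likelihoods with a fixed number of nests. We know of no earlier polynomial-time global guarantee, or global description of stationary points, for the censored MNL likelihood with shared rates.

Several tools are borrowed. These are supermodularity (Topkis 1978), monotone fixed-point iteration (Tarski 1955), submodular minimization on a grid (Schrijver 2000, Bach 2019), balance in gain graphs (Zaslavsky 1989) and quasi-Fejér convergence arguments (Combettes 2001). Passing from an expected objective to a sample objective is also a familiar strategy; see Mei et al. (2018).

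## 3. Model description

### 3.1. Basics

There are $n$ products and $T$ periods. Period $t$ has length $\tau_t>0$ and a fixed nonempty assortment $S_t$, and every product is offered at some time. The periods are partitioned into *classes*. Period $t$ belongs to class $g(t)$, whose arrival rate is $\lambda_{g(t)}>0$. AV's model has one period per class. The homogeneous model has one class.

For weights $v\in(0,\infty)^n$, with no-purchase weight $1$, put $\beta=\log v$ and
$$V_t=\sum_{i\in S_t}v_i,\qquad p_t=\frac1{1+V_t},\qquad y_t=1-p_t,\qquad q_{it}=\frac{v_i}{V_t}.$$
The sales $z_{it}$, $i\in S_t$, are independent Poisson variables with means $\mu_{it}=\lambda_{g(t)}\tau_tv_ip_t$. Stars denote true values.

Let $K_i$, $m_t$, $M_g$ and $M$ be the total sales of product $i$, of period $t$, of class $g$ and overall. A *data set* is any nonnegative real array $z$ with all $K_i>0$ and all $M_g>0$. Products and classes without sales can be dropped. Periods with the same class and assortment can be merged by adding their lengths and sales.

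### 3.2. Incomplete data likelihood function

Up to a constant, the log-likelihood is $\sum_{t,i}(z_{it}\log\mu_{it}-\mu_{it})$. It is strictly concave in $\lambda$, with maximizer
$$\lambda_g(v)=M_g/Y_g(v),\qquad Y_g(v)=\sum_{t\in g}\tau_ty_t.$$
Its stationary points and maximizers therefore correspond to those of the profile log-likelihood
$$\ell(v)=\sum_t\sum_{i\in S_t}z_{it}\log\pi_{it}(v)\le0,\qquad \pi_{it}(v)=\frac{\tau_tv_ip_t}{Y_{g(t)}}.\tag{1}$$

Write $\mu_t(v)=\lambda_{g(t)}(v)\tau_ty_t$ for the fitted total of period $t$, so that $\sum_{t\in g}\mu_t(v)=M_g$. Then
$$\ell(v)=\ell_{MNL}(v)+\sum_tm_t\log\frac{\mu_t(v)}{M_{g(t)}},\qquad \ell_{MNL}(v)=\sum_{t,i}z_{it}\log q_{it}.\tag{2}$$
The conditional log-likelihood $\ell_{MNL}$ is concave in $\beta$. In AV's model the second term vanishes.

We can also write $\ell(v)=\sum_iK_i\log v_i-F(v)$, where
$$F(v)=\sum_tm_t\log\frac{1+V_t}{\tau_t}+\sum_gM_g\log Y_g(v).$$

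**Lemma 1.** *The function $F$ is concave in $v$, and*
$$\partial_iF(v)=\sum_{t:\,i\in S_t}\big(m_tp_t+\lambda_{g(t)}(v)\tau_tp_t^2\big)\tag{3}$$
*is positive and nonincreasing in every coordinate. In particular, $\ell$ is supermodular:*
$$\ell(v\vee v')+\ell(v\wedge v')\ge\ell(v)+\ell(v'),$$
*where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

A known market share $s\in(0,1)$ adds the constraint
$$\sum_iv_i=\tilde s:=s/(1-s).\tag{4}$$
A *constrained stationary point* satisfies (4) and has all partial derivatives $\partial\ell/\partial v_i$ equal. We impose (4) only where stated.

## 4. Statistical properties of the demand model

### 4.1. Identifiability

Join two products if they are ever offered together, and call the connected components *blocks*. Let $k(i)$ be the block containing product $i$, and $k(t)$ the block containing $S_t$.

For a weight vector $w$, define a bipartite multigraph $\Gamma(w)$ whose vertices are the blocks and the classes. Each period $t$ gives an edge between $k(t)$ and $g(t)$ with gain $p_t(w)$. Consider the linear system
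$$\eta_{g(t)}=p_t(w)\,x_{k(t)},\qquad t=1,\dots,T.\tag{5}$$
On a connected component, one coordinate of a solution determines all the others, and they have the same sign. The component is *balanced* if it has a nonzero solution. Equivalently, alternately multiplying and dividing the gains around any cycle gives $1$. This can be tested by one graph search. Let $b(w)$ be the number of balanced components.

We say that $w$ *matches* the data if $\nabla\ell_{MNL}(w)=0$ and $\mu_t(w)=m_t$ for all $t$. Individual sales need not be fitted exactly.

**Theorem 1.** *Suppose that $w$ matches the data, and let $s$ be its market share.*

*(i) Every stationary point of $\ell$ is a global maximizer. These points are exactly the vectors $v_i=w_i/(1+x_{k(i)})$, where $(x,\eta)$ solves (5) and all $x_k>-1$.*

*(ii) The constrained stationary points are exactly the global maximizers satisfying (4).*

*(iii) The stationary point is unique if and only if $b(w)=0$. The constrained stationary point is unique if and only if $b(w)\le1$.*

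In AV's model, $\mu_t(v)=m_t$ for every $v$. If their graph is strongly connected, $\ell_{MNL}$ has a maximizer with any prescribed share, and $\Gamma$ is a star. Thus $b=1$, and Theorem 1 gives their uniqueness statement.

For any partition, $v^*$ matches the expected sales $z=\mu^*$. The points in (i) are then exactly those that reproduce $\mu^*$. Hence the model is identifiable if and only if $b(v^*)=0$, or $b(v^*)\le1$ when the share is known. With a homogeneous rate, $b(v^*)=0$ says that two periods in the same block have different total weights $V_t^*$.

The proof rests on an identity for the derivative of $\ell$ as the reciprocal weights $1/v_i$ move in a straight line toward $1/w_i$. Define
$$\sigma_i=\frac{v_i}{w_i},\qquad \bar\sigma_t=\frac{V_t(v)}{V_t(w)},\qquad r_t=\frac{y_t(v)}{y_t(w)},\qquad c_g=\frac{Y_g(v)}{Y_g(w)},$$
$$D_w(v)=\sum_i(1-\sigma_i)\,v_i\,\partial_i\ell(v).$$
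Let $\operatorname{Var}_t^w$ denote variance under the probabilities $q_{it}(w)$, and put $J_t=\operatorname{Var}_t^w(\sigma)/\bar\sigma_t$.

**Lemma 2.** *If $\nabla\ell_{MNL}(w)=0$, then $D_w(v)=A+B-E$ for every $v$, where*
$$A=\sum_t\mu_t(w)\frac{(r_t-c_{g(t)})^2}{c_{g(t)}},\qquad B=\sum_t\big(m_ty_t(v)+\mu_t(v)p_t(v)\big)J_t,$$
$$E=\sum_t\big(m_t-\mu_t(w)\big)(r_t-c_{g(t)}).$$

Both $A$ and $B$ are nonnegative, and $E=0$ when $w$ matches the data.

### 4.2. Consistency

With shared rates, sampled data are rarely matched exactly. The next result shows that small errors create no additional stationary points, including at very large or very small weights.

**Theorem 2.** *Fix the periods, the classes and the true parameters. There is $\delta>0$ such that the following hold whenever $|z_{it}/\mu_{it}^*-1|\le\delta$ for all $t$ and $i\in S_t$.*

*(i) If $b(v^*)=0$, then $\ell$ has exactly one stationary point in $(0,\infty)^n$, and it is the global maximizer.*

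*(ii) If $\Gamma(v^*)$ is connected and $s$ is the true share, then there is exactly one constrained stationary point, and it is the global maximizer subject to (4).*

*In each case the maximizer is a smooth function of $z$ that equals $v^*$ at $z=\mu^*$.*

Suppose all period lengths are multiplied by $L\to\infty$. Rescaling the data and the lengths does not change stationary points. By Poisson tail bounds, the conclusions then hold with probability $1-O(e^{-cL})$ for some $c>0$. By the delta method, the estimates of both $v$ and $\lambda$ are consistent and asymptotically normal.

Theorem 2 needs many sales under every assortment. The next result allows assortments that are seen only briefly, and its bound does not depend on $T$.

Let $N$ be the expected total sales. Let $f_t$ and $f_g$ be the fractions of $N$ expected in period $t$ and class $g$. Put $\bar p_g=\sum_{t\in g}f_tp_t^*/f_g$ and $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$.

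**Theorem 3.** *Let $0<\gamma\le1/n$. Suppose that $\gamma\le v_i^*\le1/\gamma$ for all $i$, that $f_g\ge\gamma$ for all $g$, and that*
$$\sum_tf_t\operatorname{Var}_t^{v^*}(u)\ge\gamma\operatorname{osc}(u)^2\ \ \text{for all }u\in\mathbb R^n,\qquad \sum_tf_t(p_t^*-\bar p_{g(t)})^2\ge\gamma.\tag{6}$$
*There is an absolute constant $C$ with the following property. If $0<\alpha<1$ and $N\ge C\gamma^{-C}\log(2/\alpha)$, then, with probability at least $1-\alpha$, $\ell$ has exactly one stationary point and it is the global maximizer.*

The first condition in (6) measures how well the assortments connect the products. The second requires the no-purchase probability to vary within classes. We have not optimized the exponent.

## 5. Computing ML Estimates

### 5.1. A specific MM algorithm

Replacing the concave function $F$ by its tangent at $v$ gives a minorizer of $\ell$. The minorizer is maximized at
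$$H_i(v)=\frac{K_i}{\partial_iF(v)}.\tag{7}$$
One iteration computes $\lambda(v)$ and then evaluates (3), at cost $O(\sum_t|S_t|)$. With one period per class, (7) becomes $K_i/\sum_{t:i\in S_t}(m_t/V_t)$. This is AV's update before rescaling.

**Theorem 4.** *Let $v^{j+1}=H(v^j)$, starting from any $v^0>0$. The values $\ell(v^j)$ are nondecreasing.*

*(i) If some vector matches the data, the iterates converge to a global maximizer.*

*(ii) In Theorem 2(i), and on the event in Theorem 3, the iterates converge to the unique global maximizer at an asymptotically linear rate.*

By Lemma 1, $H$ preserves the coordinatewise order. This yields a test of uniqueness on any box, for any data.

**Proposition 1.** *Fix a box $[\underline v,\overline v]\subset(0,\infty)^n$ and clip each coordinate of $H$ to it. The iterates from $\underline v$ increase to a limit $v^-$, and those from $\overline v$ decrease to a limit $v^+$. These are the least and greatest Karush–Kuhn–Tucker (KKT) points of $\ell$ on the box. The KKT point is therefore unique if and only if $v^-=v^+$. In that case it maximizes $\ell$ on the box, and the clipped iterates converge to it from every start.*

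### 5.2. Global maximization for arbitrary data

Supermodularity remains useful when stationary points are not unique. Let $\Theta=\sum_t\tau_t/\min_t\tau_t$.

**Theorem 5.** *For every partition into classes, every data set and every $0<\varepsilon\le M$, one can compute $v$ with*
$$\ell(v)\ge\sup_{v'>0}\ell(v')-\varepsilon.$$
*The algorithm is deterministic. Its number of real arithmetic operations, comparisons and evaluations of $\exp$ and $\log$ is polynomial in $n$, $T$, $M/\varepsilon$ and $\log\Theta$.*

The algorithm sets $R=6n^2\Theta M/\varepsilon$ and $h=\varepsilon/(6M)$. It then minimizes the submodular function $-\ell$ over the grid
$$\beta_i\in h\mathbb Z\cap[-n\log R,\ n\log R],\qquad i=1,\dots,n.\tag{8}$$
It needs no connectivity assumption and no prior bounds on the parameters.

## 6. Numerical Example

This example shows that Theorem 2(i) cannot hold for all data. Take four products and one class. Offer each singleton for $5$ time units, each of $\{1,2\}$ and $\{3,4\}$ for $27$ units, and the full assortment for $10$ units. Suppose each offered product sells one unit in each period. AV's graph is complete, and $b(v)=0$ for every $v$.

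On the diagonal $v=a\mathbf 1$, substitution in (1) gives
$$\ell(a\mathbf 1)=4\log X-12\log(60X+108)+\text{const},\qquad X=\frac{(1+2a)^2}{(1+a)(1+4a)}.$$
As a function of $X$, this is maximized only at $X=9/10$, which corresponds to $a=1/4$ and $a=1$. Also, $X$ attains its minimum $8/9$ at $a=1/2$. By symmetry, all partial derivatives of $\ell$ agree on the diagonal. All three points are therefore stationary, and $a=1/2$ is not optimal.

The other two points are global maximizers. To see this, take any $v$ and its images under the permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$. These four vectors have equal likelihood. Sort them coordinatewise by repeatedly replacing a pair with its minimum and maximum. By Lemma 1, the sum of the four log-likelihoods does not decrease, and the sorted vectors lie on the diagonal.

Thus market shares of 50% and 80% both maximize the likelihood of these data.

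## 7. Conclusions

Sharing arrival rates removes the concavity on which earlier guarantees rest, but the likelihood keeps two useful properties. Supermodularity permits global optimization for arbitrary data. Lemma 2 excludes nonoptimal stationary points for matched data and, in identifiable models, for data near their means.

We have not obtained a polynomial-time algorithm for arbitrary data under a market share constraint. Covariates and hidden stockout times also remain outside these results.

# Appendix

## A1. Proofs of Technical Results

Write $\psi_i=\partial\ell/\partial\beta_i$. From (3),
$$\psi_i(v)=K_i-\sum_{t:\,i\in S_t}q_{it}\big(m_ty_t+\mu_t(v)p_t\big).\tag{A1}$$
The definitions also give
$$1-r_t=p_t(v)(1-\bar\sigma_t),\qquad \frac1{r_t}=1+p_t(w)\Big(\frac1{\bar\sigma_t}-1\Big),\qquad \mu_t(v)=\mu_t(w)\frac{r_t}{c_{g(t)}}.\tag{A2}$$
Note that $c_g$ is the average of $r_t$ over $t\in g$, with weights $\mu_t(w)/M_g$.

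**Proof of Lemma 1.** Both $1+V_t$ and $Y_g$ are positive concave functions of $v$, so their logarithms are concave. Differentiation gives (3). Each $p_t$ and each $\lambda_g(v)$ is nonincreasing in every coordinate. Hence $\partial_i\partial_j\ell=-\partial_i\partial_jF\ge0$ for $i\ne j$, which implies supermodularity. □

**Proof of Lemma 2.** The mean of $\sigma$ on $S_t$ is $\bar\sigma_t$ under $q_{it}(w)$. Under $q_{it}(v)=q_{it}(w)\sigma_i/\bar\sigma_t$, it is $\bar\sigma_t+J_t$. The condition $\nabla\ell_{MNL}(w)=0$ says that $K_i=\sum_{t:i\in S_t}m_tq_{it}(w)$, so
$$\sum_iK_i(1-\sigma_i)=\sum_tm_t(1-\bar\sigma_t).$$
With $p_t,y_t,\mu_t$ evaluated at $v$, equation (A1) now gives
$$\begin{aligned}D_w(v)&=\sum_t\big[m_t(1-\bar\sigma_t)-(m_ty_t+\mu_tp_t)(1-\bar\sigma_t-J_t)\big]\\&=B+\sum_t(m_t-\mu_t)p_t(1-\bar\sigma_t)\\&=B+\sum_t(m_t-\mu_t)(1-r_t).\end{aligned}$$
The residuals $m_t-\mu_t$ sum to zero in each class, so we may replace $1-r_t$ by $c_{g(t)}-r_t$. By (A2),
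$$m_t-\mu_t(v)=m_t-\mu_t(w)+\mu_t(w)\frac{c_{g(t)}-r_t}{c_{g(t)}}.$$
The last sum therefore equals $A-E$. □

The next lemma controls the MM iterates. Define
$$\Psi_w(v)=\sum_iK_i(\sigma_i-\log\sigma_i).$$
Its sublevel sets are compact in $(0,\infty)^n$, and its unique minimizer is $w$.

**Lemma A1.** *Let $v^{j+1}=H(v^j)$.*

*(a) The values $\ell(v^j)$ are nondecreasing, and every limit point in $(0,\infty)^n$ is stationary.*

*(b) There are $e_j\ge0$ with $\sum_je_j<\infty$ such that, for every $w$,*
$$\Psi_w(v^{j+1})\le(1+e_j)\Psi_w(v^j)-D_w(v^j).$$

*(c) Suppose that $\nabla_\beta^2\ell$ is negative definite on a compact convex set $\mathcal B$, and that, for some $w$, $D_w(v)>0$ whenever $\log v\notin\mathcal B$. Then $\ell$ has exactly one stationary point. It is the global maximizer, and the iterates converge to it from every start at an asymptotically linear rate.*

**Proof.** (a) Put $\Delta_i=\log(v_i^{j+1}/v_i^j)$, so that $\psi_i(v^j)=K_i(1-e^{-\Delta_i})$. Concavity of $F$ gives
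$$\ell(v^{j+1})-\ell(v^j)\ge\sum_iK_i(\Delta_i-1+e^{-\Delta_i})\ge0.$$
Since $\ell\le0$, these gains are summable. Thus $\Delta\to0$, the squares $\|\Delta\|^2$ are summable over $j$, and $\psi(v^j)\to0$.

(b) With $\sigma=v^j/w$,
$$\Psi_w(v^{j+1})-\Psi_w(v^j)+D_w(v^j)=\sum_iK_i\big[\sigma_i(e^{\Delta_i}+e^{-\Delta_i}-2)+1-e^{-\Delta_i}-\Delta_i\big].$$
Use $1-e^{-\Delta_i}\le\Delta_i$ and $\sigma_i\le2(\sigma_i-\log\sigma_i)$. The claim follows with $e_j=2\max_i(e^{\Delta_i}+e^{-\Delta_i}-2)$, which is summable by (a).

(c) Stationary points have $D_w=0$, so their logarithms lie in $\mathcal B$. By strict concavity there is at most one. Let $C_0$ be the maximum of $\Psi_w(H(v))$ over $\log v\in\mathcal B$. By (b),
$$\Psi_w(v^{j+1})\le\max\{C_0,\ (1+e_j)\Psi_w(v^j)\}.$$
The iterates therefore stay in a compact set. By (a), a stationary point $\hat v$ exists and $v^j\to\hat v$. Since $\ell(v^0)\le\ell(\hat v)$ for every $v^0$, it is the global maximizer.

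In the coordinates $\beta$, the Jacobian of $H$ at $\hat v$ is $I+\operatorname{diag}(K)^{-1}\nabla_\beta^2\ell$. Its eigenvalues are real and less than $1$. Its entries are nonnegative because $H$ preserves order. By Perron–Frobenius, its spectral radius is an eigenvalue, and hence is less than $1$. □

**Proof of Theorem 1.** (i) A vector that matches the data maximizes both terms of (2): the first by concavity, and the second by Gibbs' inequality in each class.

Let $v$ have the stated form. Then $q_{it}(v)=q_{it}(w)$. By (A2), $1/r_t=1+\eta_{g(t)}$ is constant on each class, so $\mu_t(v)=\mu_t(w)$. Thus $v$ matches the data. It is a global maximizer, and hence stationary.

Conversely, let $v$ be stationary. Lemma 2 gives $A=B=0$. From $B=0$, $\sigma$ is constant on each assortment and hence on each block. Write $1/\sigma_i=1+x_{k(i)}$. From $A=0$, we have $r_t=c_{g(t)}$. Setting $\eta_g=1/c_g-1$ in (A2) gives (5).

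(ii) A global maximizer satisfying (4) is clearly a constrained stationary point. Conversely, suppose that $v$ satisfies (4) and $\psi_i(v)=\vartheta v_i$ for all $i$. We show that $\vartheta=0$.

Since $\sum_iv_i=\sum_iw_i$,
$$0\le D_w(v)=\vartheta\sum_iv_i(1-\sigma_i)=-\vartheta\sum_iw_i(\sigma_i-1)^2.$$
If $\vartheta>0$, this forces $v=w$, contradicting $\psi(w)=0$. Suppose that $\vartheta<0$, so that $H_i(v)<v_i$ for every $i$.

*Case 1: $b(w)=0$.* The iterates from $v$ decrease because $H$ preserves order. They stay in a compact set by Lemma A1(b), since $D_w\ge0$. Their limit is stationary, so it equals $w$. This gives $w_i<v_i$ for all $i$, contradicting (4).

*Case 2: $b(w)\ge1$.* Take a solution of (5) that is positive on one balanced component and zero elsewhere. By (i), the vectors
$$v_i^\theta=\frac{w_i}{1+\theta x_{k(i)}},\qquad \theta>-1/\max_kx_k,$$
are fixed points of $H$. On that component, all coordinates tend to zero as $\theta\to\infty$, and some coordinate tends to infinity at the other endpoint. For some $\theta$, therefore, $v^\theta\le v$ on the component, with equality at some product $i$. Since $H_i$ depends only on that component,
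$$H_i(v)\ge H_i(v^\theta)=v_i,$$
a contradiction.

(iii) By (i), each balanced component contributes one free parameter $\theta$. Its total weight is continuous and strictly decreasing in that parameter. Constraint (4) determines a single such parameter, but leaves a continuum when there are two or more. □

For the next two proofs we need the Hessian at the expected data. Given $u\in\mathbb R^n$, let $\bar u_t=\sum_{i\in S_t}q_{it}^*u_i$. Let $\eta_g(u)$ be the average of $p_t^*\bar u_t$ over class $g$, weighted by the expected totals $\mu_t^*$. At $z=\mu^*$ and $\beta=\beta^*$, the derivative of $\log\mu_t(v)$ in direction $u$ is $p_t^*\bar u_t-\eta_{g(t)}(u)$. Since $\sum_{t\in g}\mu_t(v)$ is constant, differentiating (2) twice gives
$$\mathcal I(u):=-u^\top\nabla_\beta^2\ell\,u=\sum_t\mu_t^*\Big[\operatorname{Var}_t^{v^*}(u)+\big(p_t^*\bar u_t-\eta_{g(t)}(u)\big)^2\Big].\tag{A3}$$
This vanishes exactly when $u_i=x_{k(i)}$ for a solution of (5) at $v^*$.

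**Proof of Theorem 2.** (i) Both $\ell$ and $H$ separate over the components of $\Gamma$, so we may assume that $\Gamma$ is connected. By (A3) and continuity, there is a closed ball $\mathcal B$ around $\beta^*$ on which $\nabla_\beta^2\ell$ is negative definite for all $z$ near $\mu^*$.

The function $\ell_{MNL}$ is invariant under rescaling a block. For positive data, its Hessian is negative definite once one weight per block is fixed. The implicit function theorem therefore gives $w=w(z)$ with $\nabla\ell_{MNL}(w)=0$ and $w\to v^*$ as $z\to\mu^*$.

By Lemma A1(c), it suffices to show that $D_w>0$ outside $\mathcal B$ for $z$ near $\mu^*$. Suppose instead that there is a sequence of pairs $(z,v)$ with $z\to\mu^*$, $\log v\notin\mathcal B$ and $D_w(v)\le0$.

Put $\omega=\max_ty_t(v)$. Then $c_g=O(\omega)$, and both $m_t$ and $\mu_t(w)$ tend to $\mu_t^*$. By the arithmetic-geometric mean inequality,
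$$E\le\frac A2+\frac12\sum_tc_{g(t)}\frac{(m_t-\mu_t(w))^2}{\mu_t(w)}=\frac A2+o(\omega).$$
Hence $A+B=o(\omega)$.

Pass to a subsequence on which every $y_t(v)/\omega$ converges. Let $P$ be the nonempty set of periods with positive limit. Take $t\in P$ and put $g=g(t)$. Then $c_g$ has exact order $\omega$, so $A=o(\omega)$ implies
$$r_{t'}/c_g\to1\qquad\text{for all }t'\in g.\tag{A4}$$
Thus $g\subseteq P$ and $\mu_t(v)\to\mu_t^*$. The coefficient of $J_t$ in $B$ therefore tends to $\mu_t^*$.

We have $J_t=\bar\sigma_t\operatorname{Var}_t^w(\sigma/\bar\sigma_t)$. Also, $\bar\sigma_t\ge y_t(v)/V_t(w)$, which is at least a constant times $\omega$. So $B=o(\omega)$ implies
$$\sigma_i/\bar\sigma_t\to1\qquad\text{for all }i\in S_t.\tag{A5}$$
In particular, $q_{it}(v)\to q_{it}^*>0$. Any period $t'$ offering a product $i\in S_t$ has $y_{t'}(v)\ge q_{it}(v)y_t(v)$, and so belongs to $P$. By connectedness, $P$ contains all periods.

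Choose one product $i$ in each block $k$, and set $x_k=1/\sigma_i-1$. Set $\eta_g=1/c_g-1$. Equations (A2), (A4) and (A5) give
$$\eta_{g(t)}-p_t^*x_{k(t)}=o\big(1+\|(x,\eta)\|\big)\qquad\text{for all }t.$$
The linear map on the left is injective because $b(v^*)=0$. Hence $(x,\eta)\to0$, and (A5) gives $v\to v^*$. This contradicts $\log v\notin\mathcal B$.

(ii) Consider a sequence of vectors satisfying (4) that converges to the boundary of the simplex, with data converging to a positive array. Let $Z$ be the set of products whose weights tend to zero. It is nonempty and proper. Call a class *mixed* if it offers products both in and outside $Z$. Connectedness of $\Gamma$ implies that a mixed class exists.

In a mixed class, $Y_g$ stays bounded away from zero, so $\pi_{it}\to0$ for $i\in Z$. Hence $\ell\to-\infty$. In particular, a constrained maximizer exists for all positive data.

Next consider $\sum_{i\in Z}\psi_i$ along such a sequence. A class offering only products of $Z$ contributes $\sum_{t\in g}(m_t-\mu_t)p_t$, which tends to zero because $p_t\to1$. By (3), a mixed class contributes its sales of products in $Z$, up to $o(1)$. Other classes contribute nothing. The sum therefore has a positive limit.

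At a constrained stationary point, however, $\psi_i=\vartheta v_i$ with
$$|\vartheta|\tilde s=\Big|\sum_t(m_t-\mu_t)p_t\Big|\le M.$$
Along a sequence of such points, $\sum_{i\in Z}\psi_i$ would tend to zero. Constrained stationary points thus stay away from the boundary as $z\to\mu^*$. Their limit points are constrained stationary for $\mu^*$, and so equal $v^*$ by Theorem 1.

Since $\Gamma$ is connected, a nonzero null vector of (A3) has all coordinates of one sign. It cannot satisfy $\sum_iv_i^*u_i=0$. Since the gradient vanishes at $(v^*,\mu^*)$, the Hessian in $v$ is negative definite there on the tangent space of (4). Thus $\ell$ is strictly concave on a fixed neighborhood of $v^*$ in the simplex, for all $z$ near $\mu^*$. This proves uniqueness.

Smoothness in both parts follows from the implicit function theorem. □

**Proof of Theorem 3.** In this proof, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors bounded by $C\gamma^{-C}$ for absolute constants $C$.

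*Step 1: sampling error.* Given $M$, the sales are independent draws of a pair $(t,i)$ with probabilities $f_tq_{it}^*$. Consider the events that specify the product, the events that specify the class, and all intersections of two sets of the form
$$\Big\{t:\sum_{i\in S_t}a_i>a_0\Big\},\qquad a\in\mathbb R^{n+1}.$$
This family has VC dimension at most an absolute constant times $n$.

We use the uniform VC inequality (Boucheron et al. 2005, Section 3). For a family of dimension $d$, with probability at least $1-\alpha/2$, all empirical frequencies are within $C\sqrt{(d+\log(2/\alpha))/M}$ of their probabilities. Also, $M\ge N/2$ with probability at least $1-e^{-N/8}$.

We work on the intersection of these two events, and let $\epsilon$ bound the deviations. By enlarging the constant in the theorem, we can make $\epsilon$ smaller than any fixed multiple of any fixed power of $\gamma$.

Divide the data by $M$. Then $M_g=f_g(1+O(\epsilon))>0$. Conditions (6) force $n\ge2$, and applying the first to a unit vector gives $K_i\ge\gamma-\epsilon>0$.

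Suppose that $\phi_t$ and $\phi_t'$ are each a nonnegative monotone function of a sum $\sum_{i\in S_t}a_i$. Integrating over their level sets gives
$$\Big|\sum_t(m_t-f_t)\phi_t\phi_t'\Big|\le\epsilon\max_t\phi_t\,\max_t\phi_t'.\tag{A6}$$

*Step 2: local concavity.* The gradients and Hessians of $\ell$ and $\ell_{MNL}$ at $\beta^*$ are linear in the data. They involve only $K_i$, $M_g$ and sums $\sum_tm_t\mathbf 1\{i,j\in S_t\}\phi_t$, where $\phi_t$ is the first or second power of $p_t^*$ or $1/V_t^*$. By (A6), they are within $O(\epsilon)$ of their values for the data $f_tq_{it}^*$. For those data, both gradients vanish.

All third derivatives in $\beta$ are $O(1)$. Indeed, the partial derivatives of $V_t$, $1+V_t$ and $Y_g$, up to order three, are bounded by absolute multiples of the functions themselves.

Let $\mathcal I$ be (A3) with $f_t$ in place of $\mu_t^*$. Since $|\bar u_t-u_1|\le\operatorname{osc}(u)$, conditions (6) give
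$$\sqrt{\mathcal I(u)}\ge\sqrt\gamma\operatorname{osc}(u),\qquad \sqrt{\mathcal I(u)}\ge\sqrt\gamma\,|u_1|-\operatorname{osc}(u).$$
Hence $\mathcal I(u)\gtrsim\|u\|_\infty^2$. There is therefore a ball $\mathcal B$ around $\beta^*$, of radius $\gtrsim1$, on which $\nabla_\beta^2\ell$ is negative definite and
$$-u^\top\nabla_\beta^2\ell_{MNL}\,u\gtrsim\operatorname{osc}(u)^2.$$

Maximize $\ell_{MNL}$ on the slice $\beta_1=\beta_1^*$ of this ball. Its gradient at $\beta^*$ is $O(\epsilon)$, so the maximizer is within $O(\epsilon)$ of $\beta^*$ and is interior. By scale invariance, we obtain $w$ with $\nabla\ell_{MNL}(w)=0$. It satisfies
$$w_i=v_i^*(1+O(\epsilon)),\qquad \mu_t(w)=f_t(1+O(\epsilon)),$$
$$\sum_tm_t\operatorname{Var}_t^w(u)\gtrsim\operatorname{osc}(u)^2,\qquad \sum_tf_t\operatorname{Var}_t^w(u)\gtrsim\operatorname{osc}(u)^2.\tag{A7}$$

*Step 3: points outside the ball.* Suppose that $D_w(v)\le0$. Put $a=\max_i\sigma_i$ and $\omega=\min\{1,a\}$. Then $r_t,c_g\lesssim\omega$. Since residuals sum to zero in each class, $E=\sum_t(m_t-\mu_t(w))r_t$. Applying (A6) to $y_t(v)$ and $1/y_t(w)$ gives
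$$A+B\le E\lesssim\epsilon\omega.$$

Let $u_i=\max\{\sigma_i/a,1/2\}$. Truncation does not increase variance, and $\bar\sigma_t\le a$, so $J_t\ge a\operatorname{Var}_t^w(u)$. If this variance is positive, $S_t$ contains a product with $\sigma_i>a/2$. For such a period, $y_t(v)\gtrsim\omega$, and (A2) gives $\mu_t(v)\gtrsim f_t$.

If $a\ge1$, keep only the terms $m_ty_tJ_t$ of $B$. If $a<1$, then $p_t(v)\ge p_t(w)\gtrsim1$, and we keep only the terms $\mu_tp_tJ_t$. In both cases, (A7) gives
$$B\gtrsim\omega\operatorname{osc}(u)^2.$$
Thus $\operatorname{osc}(u)\lesssim\sqrt\epsilon$. Since $\max_iu_i=1$, the truncation is inactive, and $\sigma_i=a(1+O(\sqrt\epsilon))$ for all $i$.

Now $r_t,c_g\gtrsim\omega$ for all $t$ and $g$. The bound on $A$ and identity (A2) give
$$\sum_tf_t\Big(\frac1{r_t}-\frac1{c_{g(t)}}\Big)^2\lesssim\frac\epsilon{\omega^2},\qquad \frac1{r_t}=1+p_t^*\Big(\frac1a-1\Big)+O\Big(\frac{\sqrt\epsilon}\omega\Big).$$
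The second condition in (6) then yields $\omega|1/a-1|\lesssim\sqrt\epsilon$. The left side equals $1-\min\{a,1/a\}$. Hence $\|\log v-\beta^*\|_\infty\lesssim\sqrt\epsilon$, and $\log v\in\mathcal B$. Lemma A1(c) completes the proof. □

**Proof of Theorem 4.** Ascent is Lemma A1(a). Part (ii) follows because the preceding two proofs verify the hypotheses of Lemma A1(c), componentwise for Theorem 2(i).

For (i), let $w$ match the data. Then $D_w\ge0$, so Lemma A1 gives a stationary limit point $\hat v$. By the proof of Theorem 1(i), $\hat v$ also matches the data. Lemma A1(b) now shows that
$$\Psi_{\hat v}(v^j)\Big/\prod_{l<j}(1+e_l)$$
is nonincreasing. Thus $\Psi_{\hat v}(v^j)$ converges. Along a subsequence it tends to its minimum $\Psi_{\hat v}(\hat v)$, so $v^j\to\hat v$. □

**Proof of Proposition 1.** The difference $H_i(v)-v_i$ has the sign of $\partial_i\ell(v)$. The fixed points of the clipped map are therefore exactly the KKT points.

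The clipped map is continuous, preserves order and sends the box into itself. Its iterates from the two corners are monotone and converge to fixed points. Every other trajectory, and hence every fixed point, lies between them. Finally, a maximizer on the box exists and is a KKT point. □

**Proof of Theorem 5.** We show that every $v$ can be replaced by a point of (8) at a loss of at most $\varepsilon$. We then optimize over the grid.

*Step 1: bounding the weights.* Sort the $n+1$ numbers $v_0=1,v_1,\dots,v_n$. Suppose two consecutive numbers have ratio greater than $R$. Let $U$ be the side of this gap that does not contain $v_0$. Multiply the weights in $U$ by the factor $\kappa$ that makes the ratio exactly $R$, and denote the new quantities by primes. All other consecutive ratios are unchanged.

*Case 1: $U$ is the upper side.* Here $\kappa<1$, so no $Y_g$ increases. For $i\notin U$, the product $v_ip_t$ does not decrease. For $i\in U\cap S_t$, each weight outside $U$, including $v_0$, is at most $v_i'/R$. There are at most $n$ such weights, so
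$$v_i'p_t'\ge\frac{v_i'}{(1+n/R)\sum_{l\in U\cap S_t}v_l'}\ge\frac{v_ip_t}{1+n/R}.$$
Every $\log\pi_{it}$ therefore falls by at most $n/R$.

*Case 2: $U$ is the lower side.* Here $\kappa>1$. Let $a\le1$ be the smallest weight outside $U$, counting $v_0$. The new weights in $U$ are at most $a/R$. Each $V_t$ thus increases by at most $na/R$, and $p_t'\ge p_t/(1+n/R)$.

If class $g$ offers only products of $U$, its weights are multiplied by $\kappa$ and $Y_g'\le\kappa Y_g$. Its terms $\log\pi_{it}$ fall by at most $n/R$.

Otherwise $Y_g\ge(a/2)\min_t\tau_t$. Since each $y_t$ increases by at most $na/R$, we have $Y_g'\le(1+2n\Theta/R)Y_g$. The terms $\log\pi_{it}$ of this class fall by at most $3n\Theta/R$.

Closing one gap therefore costs at most $3n\Theta M/R$. After at most $n$ such operations, all weights lie in $[R^{-n},R^n]$. The total loss is at most $3n^2\Theta M/R=\varepsilon/2$.

*Step 2: rounding.* Round each $\beta_i$ toward zero to a multiple of $h$. Each of $\log v_i$, $\log p_t$ and $\log Y_g$ changes by at most $h$. By (1), the loss is at most $3Mh=\varepsilon/2$. The best grid point thus has value at least $\sup\ell-\varepsilon$.

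*Step 3: optimizing.* Number the grid levels $0,\dots,Q$, where $Q\le12n(M/\varepsilon)\log R$. Represent the point with levels $(l_1,\dots,l_n)$ by the set
$$\{(i,l):1\le l\le l_i\}.$$
These sets are the order ideals of $n$ disjoint chains, on $nQ$ elements in total. Union and intersection correspond to coordinatewise maximum and minimum. By Lemma 1, $-\ell$ is submodular on this family.

A submodular function on the order ideals of a given finite poset can be minimized exactly with a number of function evaluations and arithmetic operations polynomial in the size of the poset. This is the ring-family form of the theorem of Schrijver (2000). Each evaluation of $\ell$ takes $O(nT)$ operations, which proves the claim. □
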